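# Certified Multi-Fidelity Optimization with Smooth Errors: Instance Optimality through Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study certified multi-fidelity optimization when the error of each low-fidelity model is a smooth function of the input, as co-kriging and multilevel methods assume. The objective may have any Hölder smoothness, the errors any smoothness up to that of the objective, and costs grow polynomially with precision. We determine the optimal cost up to a constant factor, for every objective and every environment that satisfy the prior bounds with a margin. A single algorithm attains it. The cost is a chaining functional of the near-optimal sets, given by majorizing measures when costs follow a power law, and it is not determined by packing numbers. For Lipschitz functions and errors in dimension $d$, with cost $\alpha^{-p}$ at accuracy $\alpha$ and $p\ne d$, certifying a quadratic peak costs $\varepsilon^{-\max(d,p)/2}$, against $\varepsilon^{-d/2-p}$ with unstructured errors. As a special case we obtain, up to logarithms, the instance-dependent sample complexity of global stochastic optimization with common random numbers.

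## 1. Introduction

A function $f$ on $[0,1]^d$ is to be maximized, but only approximations $f_\alpha$ of it can be evaluated. An evaluation at accuracy $\alpha$ costs $c(\alpha)$. An algorithm is *certified* if its recommendation comes with a guaranteed bound on the optimization error. How much must it spend to bring this bound down to $\varepsilon$?

De Montbrun and Gerchinovitz [1] answered this question, up to a logarithm, when $f$ is Lipschitz and the errors are only known to satisfy $|f_\alpha-f|\le\alpha$. In that model cheap approximations often bring little. If $c(\alpha)=\alpha^{-p}$, a quadratic peak costs about $\varepsilon^{-d/2}\varepsilon^{-p}$, which is also the price of making every evaluation at accuracy of order $\varepsilon$. They note that actual environments may be more helpful than the worst one, and leave environment-dependent bounds open.

**Smooth errors.** Finite element models, the motivating example of [1], typically have more structure: their error varies smoothly with the design parameters. If $f_\alpha-f$ is $\alpha$-Lipschitz, two evaluations at distance $r$ give the difference of the true values to within $\alpha r$. Accurate evaluations are then needed only for long-range comparisons, and few of those are required. We determine, instance by instance, what this structure is worth.

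### 1.1. Setting

Let $\mathcal X=[0,1]^d$, with the sup norm $|\cdot|$. For $\tau>0$ and $n=\lceil\tau\rceil-1$, the Hölder norm $\|g\|_\tau$ is the maximum of the sup norms of the partial derivatives of $g$ of order at most $n$, and of the $(\tau-n)$-Hölder constants of those of order $n$.

Two exponents $0<s\le\beta$ are known. The unknown objective satisfies $\|f\|_\beta\le1$. An *environment* for $f$ is a family $E=(f_\alpha)_{0<\alpha\le1}$ with
$$\|f_\alpha-f\|_s\le\alpha .$$
The pair $(f,E)$ has *margin* $\eta\in(0,1)$ if $\|f\|_\beta\le1-\eta$ and $\|f_\alpha-f\|_s\le(1-\eta)\alpha$ for all $\alpha$. The model of [1] corresponds formally to $\beta=1$ and $s=0$.

**Assumption 1.1.** The known cost $c:(0,\infty)\to(0,\infty)$ satisfies $c(1)=1$ and, for some $0<p\le q$,
$$a^p\le c(\alpha/a)/c(\alpha)\le a^q\qquad(\alpha>0,\ a\ge1).$$

> **Online protocol.** For $i=1,2,\dots$, the algorithm chooses $x_i\in\mathcal X$ and $\alpha_i\in(0,1]$, pays $c(\alpha_i)$, and observes $f_{\alpha_i}(x_i)$. It may then issue recommendations $\hat x\in\mathcal X$, each with a certificate $\xi\ge0$.

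**Optimization goal.** A deterministic algorithm $\mathcal A$ is *certified* if $\max f-f(\hat x)\le\xi$ for every pair it issues, whatever the objective and the environment. Its *cost complexity* $\sigma(\mathcal A,E,\varepsilon)$ is the amount paid before it first issues a certificate $\xi\le\varepsilon$. Note that $\sigma\ge1$. We seek one algorithm that minimizes $\sigma$, up to a constant, on each pair $(f,E)$.

### 1.2. Main contributions and outline of the paper

Our main result is that, for every pair $(f,E)$ with margin $\eta$ and every $\varepsilon\in(0,1]$,
$$\inf_{\mathcal A\text{ certified}}\sigma(\mathcal A,E,\varepsilon)\asymp S(f,\varepsilon),$$
where $S$ is the explicit quantity (1.3). There is no logarithmic gap and no supremum over environments.

- Section 2 gives a single certified algorithm with cost $O(S)$.
- Section 3 proves the matching lower bound, even for algorithms tailored to $(f,E)$.
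- Section 4 treats noisy evaluations with common random numbers.
- Appendix A computes $S$ by majorizing measures and shows that packing numbers do not determine it. Appendices B and C contain the remaining proofs.

For $\beta=s=1$ and $c(\alpha)=\alpha^{-p}$, the costs compare as follows. When $p=d$, the first two entries of the last column are multiplied by $\log^{p+1}(1/\varepsilon)$.

| $\max f-f(x)$ | Bounded errors [1], up to a logarithm | Lipschitz errors |
|---|---|---|
| $0$ | $\varepsilon^{-d-p}$ | $\varepsilon^{-\max(d,p)}$ |
| $\asymp\lvert x-x^\star\rvert^2$ | $\varepsilon^{-d/2-p}$ | $\varepsilon^{-\max(d,p)/2}$ |
| $\asymp\lvert x-x^\star\rvert$ | $\varepsilon^{-p}$ | $\log(1/\varepsilon)$ |

We count evaluation costs only and do not optimize the dependence of constants on $d$. Assumption 1.1 excludes exact evaluations at finite cost.

### 1.3. Related works

**Error certificates.** For exact evaluations of a Lipschitz function, instance-dependent bounds are due to [4] in dimension one and to [2] in general. They were extended to multiple fidelities in [1]. Zhao [3] recently removed the logarithmic gap of [2] and proved sharp lower bounds under independent Gaussian noise. In these works the errors at different points are unrelated, and the complexity is a sum of packing numbers or an integral.

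**Multi-fidelity optimization and multilevel methods.** Optimization without certificates is studied in [5, 6] under bounded errors, and in [7] under a Gaussian process model. Smooth discrepancies are the premise of co-kriging [8]. Estimating fine-scale corrections with coarse models is the multilevel idea of [9, 10]. It gives cost bounds for approximating a whole function [11, 12, 13], with three regimes like those of our Example 1. Multilevel iterative optimization is analyzed in [14], and evaluating one random sample at two points is known to help in convex optimization [20]. We know of no earlier explicit instance-wise characterization for global optimization with smooth errors.

**Techniques.** Our algorithm combines multilevel interpolation with elimination based on optimal designs, as in [17]. Chaining has been used algorithmically in online learning [16]. Formula (1.2) is a dyadic form of the majorizing measure functional for $L^{p+1}$ increments [15], and its dual is a branched transport energy [18]. Lemma 3.4 follows the truncation idea behind Maz'ya's capacitary inequalities [19]. Perturbation by bumps is standard [1, 2], and perturbation by a pointwise maximum appears in [3].

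### 1.4. Notation

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d,\beta,s,p,q$ and, in lower bounds, on $\eta$.

**Near-optimal sets.** Fix a maximizer $x^\star$ and let $\Delta=f(x^\star)-f$. Put
$$\varepsilon_k=2^{1-k},\qquad\mathcal X_k=\{\Delta\le\varepsilon_k\},\qquad D_k=\operatorname{diam}\mathcal X_k,\qquad m=\lceil\log_2(2/\varepsilon)\rceil .$$
Thus $\mathcal X_0=\mathcal X$ and $\varepsilon_m\le\varepsilon<2\varepsilon_m$.

**Cells.** A *dyadic length* is a number $2^{-h}$ with $h\in\{0,1,\dots\}$. A *cell* $Q$ is a dyadic subcube of $\mathcal X$, and $r_Q$ is its side. Cells are half-open, except on the upper faces of $\mathcal X$, so those of a given side partition $\mathcal X$. For $Y\subset\mathcal X$ let
$$\mathcal T(Y,t)=\{Q:\ Q\cap Y\neq\varnothing,\ \ t^{1/\beta}\le r_Q\le\operatorname{diam}Y\}.$$

**The chaining cost.** For a finite family $\mathcal T$ of cells, define
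$$G(\mathcal T,t)=\min\Big\{\sum_{Q\in\mathcal T}c(\alpha_Q):\ \alpha_Q>0,\ \sum_{Q\in\mathcal T,\,Q\ni x}\alpha_Qr_Q^s\le t\ \text{ for all }x\Big\},\tag{1.1}$$
with $G(\varnothing,t)=0$. Comparing a cell with its parent at accuracy $\alpha_Q$ creates an error of order $\alpha_Qr_Q^s$. So $G$ is the cheapest way to keep the accumulated error below $t$ along every chain of nested cells.

If $c(\alpha)=\alpha^{-p}$ and $\mathcal T=\mathcal T(Y,t)$, Proposition A.3 gives
$$G(\mathcal T,t)=t^{-p}\Bigg[\min_\mu\max_{x\in Y}\sum_{Q\in\mathcal T,\,Q\ni x}\Big(\frac{r_Q^{sp}}{\mu(Q)}\Big)^{1/(p+1)}\Bigg]^{p+1},\tag{1.2}$$
where $\mu$ ranges over probability measures on $Y$.

**The complexity quantity.** We set
$$S(f,\varepsilon)=\Lambda(f,\varepsilon)+\sum_{k=0}^mG\big(\mathcal T(\mathcal X_k,\varepsilon_k),\varepsilon_k\big).\tag{1.3}$$
The term $\Lambda$ is the price of resolving a single peak. If $\beta\le1$, it is $\Lambda=\sum_{k=0}^mc(\varepsilon_k^{1-s/\beta})$. If $\beta>1$, put $s'=\min(s,1)$, $\kappa=(\beta-s')/(\beta-1)$ and
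$$\Lambda=\max_{k\le m}c\big(\bar\alpha(\varepsilon_k,D_k)\big),\qquad\bar\alpha(t,D)=\max\{t/D^{s'},(t/D)^\kappa\}.$$
Equivalently, $\bar\alpha(t,D)=\ell\max\{D,\ell^{1/(\beta-1)}\}^{1-s'}$ with $\ell=t/D$.

## 2. The Certified Multilevel Elimination Algorithm, and its Cost Complexity

For a cube $B\subset\mathcal X$, let $I_Bg$ be the tensor-product polynomial interpolant of $g$ on the regular grid of $(\lceil\beta\rceil+1)^d$ points in the closure of $B$. A *block* is a polynomial $I_Bf_\alpha$ or $(I_B-I_{B'})f_\alpha$. It costs $O(c(\alpha))$. Both terms of a difference use the same fidelity, so their errors largely cancel.

In each phase the algorithm estimates $f$, up to an additive constant, on the set of remaining candidates. The estimate is a coarse polynomial plus one correction per cell.

> **Algorithm 1 (c.MLE, certified multilevel elimination).** The parameter $K\ge2$ is a power of two. Blocks are stored, and none is paid for twice. Start with $A_0=\mathcal X$. For $k=0,1,\dots$:
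>
> 1. Set $t=\varepsilon_k/K$. Let $D$ be the smallest dyadic length with $D\ge\operatorname{diam}A_k$ and $D^{\min(\beta,1)}\ge t$, and set $\ell=t/D$. Let $b$ be the smallest dyadic length with $b\ge D$ and $b^{\beta-1}\ge\ell$.
> 2. For each dyadic length $r\ge b$ for which this has not yet been done, fix a closed cube $B_r$ of side $r$ with $A_k\subset B_r\subset\mathcal X$.
> 3. If $s\le1$, compute $P=I_{B_b}f_{\ell b^{1-s}}$. If $s>1$, compute $P=\sum_{r\ge b}(I_{B_r}-I_{B_{2r}})f_{\ell r^{(1-s)/2}}$, summing over dyadic lengths, with $I_{B_2}=0$.
> 4. Let $\mathcal T=\mathcal T(A_k,t)$ and let $(\alpha_Q)$ attain $G(\mathcal T,t)$. Write $Q^+$ for the parent of $Q$ if it belongs to $\mathcal T$, and for $B_b$ otherwise. Compute
> $$\hat f(x)=P(x)+\sum_{Q\in\mathcal T,\,Q\ni x}(I_Q-I_{Q^+})f_{\alpha_Q}(x).$$
> 5. Set $A_{k+1}=\{x\in A_k:\hat f(x)\ge\sup_{A_k}\hat f-\varepsilon_k/4\}$. Recommend any point of $A_{k+1}$, with certificate $\varepsilon_{k+1}$.

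The length $b$ exists: $D$ qualifies if $\beta\le1$, and $1$ qualifies if $\beta>1$. All requested accuracies are at most $1$, because $\ell b^{1-s}\le b^{\beta-s}$ and $\alpha_Q\le t/r_Q^s\le r_Q^{\beta-s}$.

The definitions give two cases, which we use repeatedly.

- **(N)** If $\mathcal T\ne\varnothing$, then $b=D$. The largest cells of $\mathcal T$ have side $b$ or $b/2$, and the smallest have side less than $2t^{1/\beta}$.
- **(E)** If $\mathcal T=\varnothing$, then $D<2t^{1/\beta}$. Either $b=D$, or $\beta>1$ and $(b/2)^{\beta-1}<\ell$.

We first check that the certificates are valid.

**Lemma 2.1.** *If $K$ is a large enough constant, then $x^\star\in A_k\subset\mathcal X_k$ for all $k$, for every objective and environment. In particular c.MLE is certified.*

*Proof.* Suppose the claim holds at phase $k$, and write $e_\alpha=f_\alpha-f$. For $x\in A_k$, let $Q(x)$ be the smallest cell of $\mathcal T$ containing $x$, or $B_b$ in case (E). Telescoping gives, at $x$,
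$$\hat f-f=(P-I_{B_b}f)+\sum_{Q\in\mathcal T,\,Q\ni x}(I_Q-I_{Q^+})e_{\alpha_Q}+(I_{Q(x)}f-f).$$
We use the interpolation bounds of Lemma C.1 to show that each term oscillates by $O(t)$ on $A_k$. The sets $A_k$ decrease, so every box chosen so far contains $A_k$.

If $s\le1$, the first term has Lipschitz constant $\lesssim\ell b^{1-s}b^{s-1}=\ell$ on $A_k$. If $s>1$, its Lipschitz constant is $\lesssim\sum_r\ell r^{(1-s)/2}r^{s-1}\lesssim\ell$. In both cases its oscillation is $\lesssim\ell D=t$.

For the second term, write $(I_Q-I_{Q^+})e=(I_Qe-e)-(I_{Q^+}e-e)$. The side of $Q^+$ is at most $2r_Q$, so this term is $\lesssim\sum_{Q\ni x}\alpha_Qr_Q^s\le t$ in absolute value.

The third term is $O(t)$ in case (N), and in case (E) when $b=D$. Otherwise its Lipschitz constant is $\lesssim b^{\beta-1}\lesssim\ell$.

These constants do not depend on $K$. For large $K$, therefore, $\hat f-f$ oscillates by at most $\varepsilon_k/4$ on $A_k$. It follows that $x^\star\in A_{k+1}$, and that $\Delta(x)\le\hat f(x^\star)-\hat f(x)+\varepsilon_k/4\le\varepsilon_{k+1}$ on $A_{k+1}$. ∎

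**Theorem 2.2.** *Under Assumption 1.1, with $K$ as in Lemma 2.1, for every objective $f$, every environment $E$ and every $\varepsilon\in(0,1]$,*
$$\sigma(\mathrm{c.MLE},E,\varepsilon)\lesssim S(f,\varepsilon).$$

**Comments.** The algorithm does not use $\varepsilon$ and needs no margin. A geometric ladder of fidelities suffices, since rounding accuracies down to powers of two multiplies the cost by at most $2^q$. For power costs, the accuracies in step 4 are computed by two passes over $\mathcal T$ (Proposition A.3).

*Proof of Theorem 2.2.* Phases $0,\dots,m-1$ produce a certificate at most $\varepsilon$. By Lemmas 2.1 and A.1(i), step 4 of phase $k$ costs
$$\lesssim G(\mathcal T,t)\lesssim G\big(\mathcal T(\mathcal X_k,\varepsilon_k/K),\varepsilon_k\big).$$
These costs sum to $O(S)$ by Lemma A.2. It remains to pay for step 3.

If $\beta>1$, then $f$ is $d$-Lipschitz, so $D_k\gtrsim\varepsilon_k$. Hence $D\le2\max(D_k,t)\lesssim D_k$ and
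$$c(\bar\alpha(t,D))\lesssim\Lambda.\tag{2.1}$$

*Case $s\le1$.* In phases of type (N), step 3 costs $\lesssim c(t/D^s)\lesssim G(\mathcal T,t)$, by Lemma A.1(ii). Consider the phases of type (E).

If $\beta\le1$, each costs $\lesssim c(t/D^s)\lesssim c(\varepsilon_k^{1-s/\beta})$, for a total of $O(\Lambda)$.

If $\beta>1$, then $b^{\beta-1}\asymp\ell$. The requested accuracy is thus of order $\ell^\kappa$, and it is at least $\bar\alpha(t,D)$. The block is determined by $(\ell,b)$. Moreover $\ell$ is a power of two, and each $\ell$ is compatible with $O(1)$ values of $b$. Summing a geometric series and using (2.1), the distinct blocks cost $O(\Lambda)$ in total.

*Case $s>1$.* Now $\ell=\bar\alpha(t,D)$, and each block is determined by a pair $(\ell,r)$ of powers of two. If $\ell_0$ is the smallest $\ell$ used, the total cost is
$$\lesssim\sum_{\ell\ge\ell_0}\sum_{r\le1}c(\ell r^{(1-s)/2})\lesssim c(\ell_0)\lesssim\Lambda .\qquad∎$$

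## 3. Lower Bound

**Theorem 3.1.** *Under Assumption 1.1, for every certified algorithm $\mathcal A$, every pair $(f,E)$ with margin $\eta$ and every $\varepsilon\in(0,1]$,*
$$\sigma(\mathcal A,E,\varepsilon)\gtrsim S(f,\varepsilon).$$

**On environments.** The bound holds even if $f_\alpha=f$ for all $\alpha$. All environments with a fixed margin are therefore equally hard, up to constants. The savings come from knowing that the errors are smooth. The margin plays the role of the condition $\mathrm{Lip}(f)<L$ in [1, 2, 3].

**On the proof.** An argument based on one scale would lose powers of $\log(1/\varepsilon)$. We stack bumps of all scales at one point and hide different parts of the stack from different fidelities. This turns the queries into a feasible solution of a chaining problem. The main difficulty is that one query serves many scales and many sets $\mathcal X_k$, but can be charged only once.

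Assume that $\sigma=\sigma(\mathcal A,E,\varepsilon)$ is finite. Let $(x_i,\alpha_i)_{i\le n}$ be the queries made before a recommendation $\hat x$ with certificate at most $\varepsilon$, so that $\sigma=\sum_ic(\alpha_i)$.

Call a function $H$ *invisible* if $\|f+H\|_\beta\le1$ and there are functions $H_\alpha$ with $\|H_\alpha\|_s\le\eta\alpha$ for all $\alpha$ and $H_{\alpha_i}(x_i)=H(x_i)$ for all $i\le n$.

**Lemma 3.2.** *If $H$ is invisible, then $\hat x$ is $\varepsilon$-optimal for $f+H$. If $f+H$ and $f-H$ share an $\varepsilon$-optimal point, in particular if $H$ and $-H$ are invisible, then*
$$H(x)-H(y)\le\Delta(x)+\Delta(y)+2\varepsilon\qquad\text{for all }x,y.\tag{3.1}$$

*Proof.* The family $(f_\alpha+H-H_\alpha)$ is an environment for $f+H$. It gives the same answers as $E$ to the $n$ queries, so the algorithm issues the same recommendation and certificate.

For (3.1), let $z$ be the shared point and add the inequalities $(f+H)(x)\le(f+H)(z)+\varepsilon$ and $(f-H)(y)\le(f-H)(z)+\varepsilon$. ∎

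For a constant $K\ge1$, unrelated to the parameter of Algorithm 1, define
$$\mathcal W_k=\{Q:\ Q\cap\mathcal X_k\ne\varnothing,\ \ r_Q^\beta\ge K\varepsilon_k,\ \ \operatorname{dist}(x^\star,Q)\ge2r_Q\},\qquad\mathcal W=\bigcup_{k\le m}\mathcal W_k.\tag{3.2}$$
In this section $K=5C_1/\eta$, where $C_1$ and the bump $\phi$ are those of Lemma C.2. The best accuracy used near a cell is
$$a_Q=\min\{\alpha_i:\operatorname{dist}(x_i,Q)\le r_Q\},\qquad\min\varnothing=\infty .$$

**Lemma 3.3.** *For all $k\le m$ and $z\in\mathcal X$, we have $\sum_{Q\in\mathcal W_k,\,Q\ni z}a_Qr_Q^s\le K\varepsilon_k$.*

*Proof.* The cells in the sum are nested. If there are any, choose $x\in\mathcal X_k$ in the smallest. With $w_Q=\min(r_Q^\beta,a_Qr_Q^s)$, and summing over these cells, set
$$H=\frac\eta{C_1}\sum_Qw_Q\,\phi\Big(\frac{\cdot-x}{r_Q}\Big).$$
Let $H_\alpha$ be the same sum restricted to the cells with $a_Q\le\alpha$. Lemma C.2 gives $\|H\|_\beta\le\eta$ and $\|H_\alpha\|_s\le\eta\alpha$.

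If the term of $Q$ is nonzero at $x_i$, then $a_Q\le\alpha_i$. Thus $H_{\alpha_i}(x_i)=H(x_i)$, and both $H$ and $-H$ are invisible.

Since $H(x^\star)=0$, (3.1) gives $H(x)<5\varepsilon_k$, that is, $\sum_Qw_Q<K\varepsilon_k$. Each cell satisfies $r_Q^\beta\ge K\varepsilon_k$, so $w_Q=a_Qr_Q^s$ for all of them. ∎

We now treat all $k$ together. Let
$$J=\min\Big\{\sum_{Q\in\mathcal W}c(u_Q):\ u_Q>0,\ \sum_{Q\in\mathcal W_k,\,Q\ni x}u_Qr_Q^s\le\varepsilon_k\ \text{ for all }k\le m,\ x\in\mathcal X\Big\}.$$
The feasible set is bounded, and $c$ is continuous and tends to infinity at $0$. So a minimizer exists, and we fix one, denoted $(u_Q)$.

Sharing cells between different $k$ saves at most a constant factor.

**Lemma 3.4.** $\sum_{k\le m}G(\mathcal W_k,\varepsilon_k)\lesssim J$.

*Proof.* Let $k(Q)$ be the largest $k\le m$ with $Q\in\mathcal W_k$. For $Q\in\mathcal W_k$ put $\alpha^k_Q=\frac14\,2^{(k(Q)-k)/2}u_Q$. Grouping the cells that contain $x$ by the value $j$ of $k(Q)$,
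$$\sum_{Q\in\mathcal W_k,\,Q\ni x}\alpha_Q^kr_Q^s\le\frac14\sum_{j\ge k}2^{(j-k)/2}\varepsilon_j\le\varepsilon_k .$$
So $\alpha^k$ is feasible for $G(\mathcal W_k,\varepsilon_k)$. Finally, $\sum_kc(\alpha_Q^k)\le4^qc(u_Q)\sum_{j\ge0}2^{-pj/2}$ for each $Q$. ∎

The next lemma is the main step.

**Lemma 3.5.** $J\lesssim\sigma$.

*Proof. Step 1: optimal costs decrease geometrically along chains.* We claim that if $Q\subsetneq Q'$ both belong to $\mathcal W$, then
$$c(u_Q)\lesssim(r_Q/r_{Q'})^{sp/(p+1)}\,c(u_{Q'}).\tag{3.3}$$
By (3.2), $Q\in\mathcal W_k$ implies $Q'\in\mathcal W_k$. So every constraint involving $Q$ also involves $Q'$. Put
$$N=(r_{Q'}/r_Q)^s,\qquad y=u_Q/u_{Q'},\qquad v=y/N,\qquad\rho=c(u_{Q'})/c(u_Q).$$
If $v\le1/2$, replacing $(u_Q,u_{Q'})$ by $(2u_Q,(1-v)u_{Q'})$ preserves feasibility. Optimality then gives $1-2^{-p}\le((1-v)^{-q}-1)\rho\lesssim v\rho$. Hence either $v>1/2$ or $v\rho\gtrsim1$.

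If $y\ge1$, then $\rho\ge y^p\ge1$. So $v\rho\gtrsim1$ in both cases, and $N\lesssim y\rho\le\rho^{1+1/p}$, which is (3.3).

If $y<1$, then $\rho<1$, so $v\gtrsim1$ in both cases. As $vN=y<1<N$, we get $y\asymp N\asymp1$. Then $\rho\ge y^q\gtrsim1$, and (3.3) holds again.

*Step 2: cells with no accurate query nearby carry little cost.* For a large constant $M$, call $Q\in\mathcal W$ *unserved* if $a_Q\ge MKu_Q$. Let $J_0$ be the sum of $c(u_Q)$ over unserved cells.

By Lemma 3.3, these cells contribute at most $\varepsilon_k/M$ to any constraint of index $k$. We may therefore double $u_Q$ on them and then divide all coordinates by $1+1/M$, keeping feasibility. Optimality gives
$$J\le(1+1/M)^q\big(J-(1-2^{-p})J_0\big).$$
Fix $M$ large enough that this forces $J_0\le J/4$.

*Step 3: cells with a much more expensive neighbor carry little cost.* Call $Q\in\mathcal W$ *dominated* if some $Q'\in\mathcal W$ of the same side satisfies $\operatorname{dist}(Q,Q')\le2r_Q$ and $c(u_{Q'})\ge4\cdot7^dc(u_Q)$. Each $Q'$ dominates at most $7^d$ cells. So dominated cells carry total cost at most $J/4$.

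*Step 4: charging the other cells to queries.* The remaining cells carry cost at least $J/2$. Assign each of them to a query $i$ attaining $a_Q$. Then
$$\operatorname{dist}(x_i,Q)\le r_Q,\qquad c(u_Q)\le(MK)^qc(\alpha_i).$$
It suffices to show that the cells assigned to $i$ carry cost $O(c(\alpha_i))$.

There are at most $4^d$ of them for each side. Since $\operatorname{dist}(x^\star,Q)\ge2r_Q$, all these sides are at most $R=|x_i-x^\star|$. Thus only $O(1)$ assigned cells have side greater than $R/4$, and they contribute $O(c(\alpha_i))$.

Among the other assigned cells, if any, choose $Q'$ of largest side $r'$. Let $Q$ be any of these cells, and let $Q''$ be the cell of side $r'$ containing it. Since $\operatorname{dist}(x_i,Q'')\le r'$, we have
$$\operatorname{dist}(x^\star,Q'')\ge R-2r'\ge2r',\qquad\operatorname{dist}(Q',Q'')\le2r'.$$
The first inequality shows that $Q''\in\mathcal W$. As $Q'$ is not dominated, the second gives $c(u_{Q''})\le4\cdot7^dc(u_{Q'})\lesssim c(\alpha_i)$. By (3.3),
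$$c(u_Q)\lesssim(r_Q/r')^{sp/(p+1)}c(\alpha_i).$$
Summing over the dyadic sides $r_Q\le r'$ finishes the proof. ∎

The last ingredient is proved in Appendix B.

**Lemma 3.6.** $\Lambda(f,\varepsilon)\lesssim\sigma$.

*Proof of Theorem 3.1.* Lemmas A.2, 3.4, 3.5 and 3.6 give
$$S\lesssim\Lambda+\sum_{k\le m}G(\mathcal W_k,\varepsilon_k)\lesssim\Lambda+J\lesssim\sigma.\qquad∎$$

## 4. Special Case: Noisy Evaluations with Common Random Numbers

A stochastic simulator can usually be run at several inputs with the same seed. To model this, let $F$ be a random function with mean $f$, where $\|f\|_\beta\le1$ and $\|F-f\|_s\le1$ almost surely. The learner has access to independent copies of $F$. It may evaluate any copy at any point, at unit cost.

An algorithm is *$(\varepsilon,\gamma)$-correct* if, for every such law, it stops almost surely and returns an $\varepsilon$-optimal point with probability at least $1-\gamma$. In this section $S$ is computed with $c(\alpha)=\alpha^{-2}$.

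**Proposition 4.1.** *Let $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$.*

*(a) There is an $(\varepsilon,\gamma)$-correct algorithm that, for every law, uses $\lesssim S(f,\varepsilon)\log(2/(\varepsilon\gamma))$ evaluations with probability at least $1-\gamma$.*

*(b) If $\|f\|_\beta\le1-\eta$, there is a law with mean $f$ under which the number $n$ of evaluations of any $(\varepsilon,1/8)$-correct algorithm satisfies $1+\mathbb En\gtrsim S(f,\varepsilon)/m^4$.*

For Lipschitz sample paths, the worst-case complexity is therefore $\varepsilon^{-\max(d,2)}$ up to logarithms, against $\varepsilon^{-d-2}$ with independent noise [1, 3]. For $d\ge2$ this is the noiseless rate.

The lower bound rests on the following testing lemma.

**Lemma 4.2.** *Let $U_1,\dots,U_N$ be disjoint sets, and let $H_i,H_i'$ vanish outside $U_i$. Suppose that, for each $i$, the functions $f+H_i$ and $f+H'_i$ have $\beta$-norm at most $1$ and share no $\varepsilon$-optimal point. Suppose also that $\|\sum_i(\zeta_iH_i+\zeta'_iH'_i)\|_s\le a\le1/4$ for all signs $\zeta_i,\zeta_i'$. Then some law with mean $f$ forces $\mathbb En\gtrsim N/a^2$ for every $(\varepsilon,1/8)$-correct algorithm.*

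*Proof.* Take $F=f+\frac1{2a}\sum_i(\zeta_iH_i+\zeta_i'H_i')$ with independent uniform signs. Giving $\zeta_i$ the mean $2a$ produces a law with mean $f+H_i$. This law is admissible, because $\|H_i\|_s\le a$ by convexity. The same holds for $\zeta'_i$ and $f+H'_i$.

For one of these two alternatives, the event that the output is not $\varepsilon$-optimal for it has probability at least $1/2$ under the original law. Under that alternative it has probability at most $1/8$.

For every $j$, reveal the signs $\zeta_j,\zeta'_j$ of a copy when it is first evaluated in $U_j$. By the chain rule, the relative entropy between the two laws of the transcript is at most $4a^2\mathbb En_i$, where $n_i$ counts the evaluations in $U_i$. Data processing, as in [21, Lemma 1], gives $\mathbb En_i\gtrsim a^{-2}$. Sum over $i$. ∎

*Proof of Proposition 4.1.* (a) Run $m$ phases of c.MLE. In the $j$-th new block, replace $f_\alpha$ by the average of $\lceil\alpha^{-2}\log(2/\gamma_j)\rceil$ fresh copies of $F$, where $\gamma_j=\gamma/(j(j+1))$.

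For each block, Lemma 2.1 uses a single seminorm $V$ of the error $e$. It is the sup norm or the Lipschitz constant of $I_Be$ on $B$, or of $(I_B-I_{B'})e$ on $B\cap B'$. The bound used there has the form $V(e)\le\omega\|e\|_s$.

The seminorm $V$ depends on $O(1)$ values of $e$. By John's theorem it is within a constant factor of a Euclidean seminorm. Since $V(F-f)\le\omega$, Hoeffding's inequality in each coordinate shows that the averaged error satisfies $V(e)\lesssim\omega\alpha$, with conditional probability at least $1-\gamma_j$.

With probability at least $1-\gamma$ this holds for every block, and Section 2 applies with a larger $K$. The blocks then satisfy $\sum\alpha^{-2}\lesssim S$. In particular their number is $O(S)$, which is polynomial in $1/\varepsilon$ by Example 1. The bound follows.

(b) Take $K\ge5C_1/\eta$ in (3.2), and let $N_{k,r}$ count the cells of side $r$ in $\mathcal W_k$. There are $O(m)$ indices $k$ and $O(m)$ sides. Lemmas A.2 and A.1(ii) thus give
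$$S\lesssim\Lambda+m^4\max_{k,r}N_{k,r}\,r^{2s}\varepsilon_k^{-2}.$$
It suffices to build one law for each of the two terms.

Given $(k,r)$, choose at least $4^{-d}N_{k,r}$ of these cells at mutual distance at least $3r$, and a point $z_i\in\mathcal X_k$ in each. Apply Lemma 4.2 to $H_i=-H_i'=5\varepsilon_k\phi((\cdot-z_i)/r)$. Here $\|H_i\|_\beta\le\eta$, and (3.1) rules out a shared $\varepsilon$-optimal point. The supports are $r$-separated, so we can take $a\asymp\varepsilon_k/r^s$. This is at most $1/4$ when $K$ is a large constant. We obtain $\mathbb En\gtrsim N_{k,r}r^{2s}\varepsilon_k^{-2}$.

For $\Lambda$ we use $N=1$ and $U_1=\mathcal X$. The conclusion $1+\mathbb En\gtrsim a^{-2}$ is trivial if $a>1/4$.

If $\beta>1$, Appendix B shows for each $k$ that either $\bar\alpha(\varepsilon_k,D_k)\gtrsim1$, or there are suitable functions $\pm H$ with $a\asymp\bar\alpha(\varepsilon_k,D_k)$. So $1+\mathbb En\gtrsim\Lambda$.

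If $\beta\le1$, we may assume $\varepsilon\le\eta/6$. Use the two perturbations $(\Delta+2\varepsilon-|\cdot-z|^\beta)_+$, for $z=x^\star$ and for a point with $|z-x^\star|^\beta=3\varepsilon$. The perturbed functions have $\beta$-norm at most $1$. Their $\varepsilon$-optimal sets $\{|\cdot-z|^\beta\le\varepsilon\}$ are disjoint. The perturbations are bounded by $5\varepsilon$ and have $\beta$-Hölder constant at most $2$, so we can take $a\asymp\varepsilon^{1-s/\beta}$. This gives $1+\mathbb En\gtrsim\Lambda/m$. ∎

## Appendix A. Some properties of $S(f,\varepsilon)$, and two examples

**Lemma A.1.**

*(i) $G(\mathcal T,t)$ is nondecreasing in $\mathcal T$. Moreover, $G(\mathcal T,t/a)\le a^qG(\mathcal T,t)$ for $a\ge1$, and $G(\mathcal T\cup\mathcal T',t)\le2^q(G(\mathcal T,t)+G(\mathcal T',t))$.*

*(ii) If the cells of $\mathcal T$ have at most $h$ different sides, then*
$$\sum_{Q\in\mathcal T}c(t/r_Q^s)\le G(\mathcal T,t)\le h^q\sum_{Q\in\mathcal T}c(t/r_Q^s).$$

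*(iii) If $\mathcal T$ has at most $N$ cells of each side, and all sides are at most $R$, then $G(\mathcal T,t)\lesssim Nc(t/R^s)$.*

*Proof.* For (i), restrict, rescale, or halve and combine feasible solutions. For (ii), feasibility forces $\alpha_Q\le t/r_Q^s$, and $\alpha_Q=t/(hr_Q^s)$ is feasible. For (iii), take $\alpha_Q=(1-2^{-s/2})\,t\,(Rr_Q)^{-s/2}$. ∎

We have $\mathcal W_k\subset\mathcal T(\mathcal X_k,\varepsilon_k)\subset\mathcal T(\mathcal X_k,\varepsilon_k/K)$. The next lemma shows that all three families give the same $S$, up to constants.

**Lemma A.2.** *For every $K\ge1$, with constants that also depend on $K$,*
$$\sum_{k\le m}G\big(\mathcal T(\mathcal X_k,\varepsilon_k/K),\varepsilon_k\big)\lesssim\Lambda+\sum_{k\le m}G(\mathcal W_k,\varepsilon_k).$$

*Proof.* Fix $k$ such that $\mathcal T=\mathcal T(\mathcal X_k,\varepsilon_k/K)$ is nonempty, so that $D_k^\beta\ge\varepsilon_k/K$. Let $R$ be the smallest integer power of two with $R^\beta\ge K\varepsilon_k$. Then $R\le Mr_Q$ on $\mathcal T$, where $M=2K^{2/\beta}$. Split $\mathcal T\setminus\mathcal W_k$ into the family $\mathcal T'$ of cells with $\operatorname{dist}(x^\star,Q)<3Mr_Q$, and the rest $\mathcal T''$.

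A cell of $\mathcal T''$ has side in $[R/M,R)$ and lies at distance at least $3R$ from $x^\star$. Its ancestor of side $R$ therefore exists and belongs to $\mathcal W_k$. Each such ancestor contains $O(1)$ cells of $\mathcal T''$. By Lemma A.1(ii), $G(\mathcal T'',\varepsilon_k)\lesssim G(\mathcal W_k,\varepsilon_k)$.

By Lemma A.1(iii), $G(\mathcal T',\varepsilon_k)\lesssim c(\varepsilon_k/D_k^s)$. If $D_k\ge8R$, take $x\in\mathcal X_k$ with $|x-x^\star|\ge D_k/2$. The largest cell containing $x$ with side at most $D_k/8$ belongs to $\mathcal W_k$, so $c(\varepsilon_k/D_k^s)\lesssim G(\mathcal W_k,\varepsilon_k)$. If $D_k<8R$, then $c(\varepsilon_k/D_k^s)\lesssim c(\varepsilon_k^{1-s/\beta})$.

It remains to sum $c(\varepsilon_k^{1-s/\beta})$ over the indices with $D_k^\beta\ge\varepsilon_k/K$. If $\beta\le1$, the sum is at most $\Lambda$. If $\beta>1$, each term is $\lesssim c(\varepsilon_k^{1-s'/\beta})$, which grows geometrically in $k$. At the last such index,
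$$\bar\alpha(\varepsilon_k,D_k)\lesssim\bar\alpha(\varepsilon_k,\varepsilon_k^{1/\beta})=\varepsilon_k^{1-s'/\beta}.$$
So the sum is again $O(\Lambda)$. ∎

In the rest of this appendix, $c(\alpha)=\alpha^{-p}$ and $\theta=p/(p+1)$.

**Proposition A.3.** *Let $\mathcal T$ be a finite nonempty family consisting of all cells that meet $Y$ and have side in a given interval. Then $G(\mathcal T,t)=t^{-p}\Gamma^{p+1}$, where*
$$\Gamma=\min_\mu\max_{x\in Y}\sum_{Q\in\mathcal T,\,Q\ni x}r_Q^{s\theta}\mu(Q)^{\theta-1}=\max_\mu\sum_{Q\in\mathcal T}\big(r_Q^s\mu(Q)\big)^\theta$$
*and $\mu$ ranges over probability measures on $Y$.*

*Proof.* Write $U(\mu)$ for the maximum over $x$, and $L(\mu)$ for the last sum. Averaging over $x\sim\mu$ gives $L(\mu)\le U(\mu)$.

If $U(\mu)<\infty$, the accuracies $\alpha_Q=(t/U(\mu))(r_Q^s\mu(Q))^{\theta-1}$ are feasible and cost $(U(\mu)/t)^pL(\mu)$. Conversely, for any $\mu$ and any feasible $\alpha$, Hölder's inequality gives
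$$L(\mu)\le\Big(\sum_Q\alpha_Qr_Q^s\mu(Q)\Big)^\theta\Big(\sum_Q\alpha_Q^{-p}\Big)^{1-\theta}\le t^\theta\Big(\sum_Q\alpha_Q^{-p}\Big)^{1-\theta}.$$
Hence $\sup L\le(t^pG)^{1/(p+1)}\le\inf U$.

For equality, view $\mathcal T$ as a forest and define, from the leaves up,
$$g(Q)=r_Q^{s\theta}+\Big(\sum_{Q'\text{ child of }Q}g(Q')^{p+1}\Big)^{1/(p+1)}.$$
Let $\mu$ divide its mass among the roots, and then among the children of each cell, in proportion to $g^{p+1}$. Place the mass of each leaf at one of its points in $Y$. For every child $Q'$ of $Q$,
$$g(Q)\mu(Q)^{\theta-1}=r_Q^{s\theta}\mu(Q)^{\theta-1}+g(Q')\mu(Q')^{\theta-1}.$$
The left side takes the same value at all roots. So the sum in $U(\mu)$ does not depend on $x\in Y$, and $U(\mu)=L(\mu)$. ∎

If $\mathcal T$ has $N_r$ cells of side $r$, concavity gives the Dudley-type bound
$$\Gamma\le\sum_r(N_rr^{sp})^{1/(p+1)}.\tag{A.1}$$
It is tight up to a constant if some $\mu$ satisfies $\mu(Q)\lesssim1/N_{r_Q}$ for all $Q$. In the examples, $\varepsilon$ is small and constants may depend on $f$.

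**Example 1.** Suppose $\Delta(x)\asymp|x-x^\star|^\nu$ with $\beta<\nu\le\infty$, where $\nu=\infty$ means that $f$ is constant. Then $D_k\asymp\varepsilon_k^{1/\nu}$ and $N_r\asymp(D_k/r)^d$, and the uniform measure makes (A.1) tight. The sum in (1.3) is thus of order
$$\begin{cases}\varepsilon^{-d(1/\beta-1/\nu)-p(1-s/\beta)}&\text{if }sp<d,\\ \varepsilon^{-p(1-s/\nu)}\log^{p+1}(1/\varepsilon)&\text{if }sp=d,\\ \varepsilon^{-p(1-s/\nu)}&\text{if }sp>d.\end{cases}$$
The term $\Lambda$ does not change this order if $s\le1$. It adds $\varepsilon^{-p(1-1/\nu)}$ if $s>1$.

Since $S$ increases with the sets $\mathcal X_k$, the case $\nu=\infty$ gives the minimax cost. For a cone with $\nu=\beta=s=1$, every term of the sum is $O(1)$ and $\Lambda=m+1$. This completes the table of Section 1.2.

**Example 2 (packing numbers do not determine the cost).** Let $d=\beta=s=1$, $p=1/2$ and $f=-\frac12\operatorname{dist}(\cdot,Z)$. Take for $Z$ either the Cantor set of ratio $1/4$, or $\{0\}\cup\{1/j:j\ge1\}$. In both cases the $r$-packing number of $\mathcal X_k$ is of order $r^{-1/2}$ for $\varepsilon_k\le r\le1$, and of order $\varepsilon_k^{1/2}/r$ for smaller $r$.

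For the Cantor set, the natural measure makes (A.1) tight, so $S\asymp\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$.

For the second set, the cells containing $0$ cost $O(\varepsilon_k^{-1/2})$, by Lemma A.1(iii). Every other cell lies in one of $O(k)$ disjoint intervals with endpoints $2^{-h}$ and $2^{1-h}$, and $G$ is additive over these intervals. Within one of them, $N_r\lesssim\min(2^h,2^{-h}/r)$, so the sum (A.1) is $O(1)$. The $k$-th term of (1.3) is therefore $\lesssim k\varepsilon_k^{-1/2}$, and Lemma A.1(ii) gives the reverse bound. Hence $S\asymp\varepsilon^{-1/2}\log(1/\varepsilon)$.

The two functions have comparable packing numbers at every level and every scale, but optimal costs of different orders.

## Appendix B. Missing proof in Section 3

*Proof of Lemma 3.6. Case $\beta>1$.* Fix $k\le m$, and put $\ell=\varepsilon_k/D_k$ and $\bar\alpha=\bar\alpha(\varepsilon_k,D_k)$. Let $M$ be a large constant. If $M\ell>1$, then $\bar\alpha\ge\ell^\kappa\gtrsim1$ and $c(\bar\alpha)\lesssim1\le\sigma$.

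Otherwise choose $x,y\in\mathcal X_k$ and a coordinate $j$ with $y^{(j)}-x^{(j)}=D_k$. Let $R=\max\{D_k,(M\ell)^{1/(\beta-1)}\}$ if $s\le1$, and $R=1$ if $s>1$. In both cases $D_k\le R\le1$. Define
$$H(z)=14\,\ell R\sin\big((z^{(j)}-x^{(j)})/R\big).$$
For $\tau\in\{s,\beta\}$ we have $\|H\|_\tau\lesssim\ell R^{1-\tau}$, with a constant independent of $M$. So $\|H\|_\beta\lesssim1/M$, and we fix $M$ such that $\|H\|_\beta\le\eta$. Then also $\|H\|_s\lesssim\bar\alpha$.

Since $H(y)-H(x)\ge7\varepsilon_k$, inequality (3.1) fails, and $f\pm H$ share no $\varepsilon$-optimal point. Suppose every $\alpha_i$ were at least $\|H\|_s/\eta$. Taking $H_\alpha=H$ for $\alpha\ge\|H\|_s/\eta$ and $H_\alpha=0$ otherwise would make $H$, and likewise $-H$, invisible. This contradicts Lemma 3.2. Thus some $\alpha_i\lesssim\bar\alpha$, and $c(\bar\alpha)\lesssim\sigma$.

*Case $\beta\le1$.* Fix $k<m$ with $t:=\varepsilon_k\le\eta/4$, and note that $t>\varepsilon$. Put $\psi(x)=|x-\hat x|^\beta$ and
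$$g=\max\{f,\ f(\hat x)+t-|\psi-2t|\},\qquad H=g-f .$$
Then $\|g\|_\beta\le1$ and $g(\hat x)=f(\hat x)$. Since $2t\le1/2$, some point has $\psi=2t$, and there $g\ge f(\hat x)+t$. By Lemma 3.2, $H$ is not invisible.

The margin gives $0\le H\le\big((1-\eta)\psi+t-|\psi-2t|\big)_+$. So $H\le3t$, and $H$ vanishes outside the annulus $\{t/2<\psi<3t/\eta\}$. Its $\beta$-Hölder constant is at most $2$. Interpolating between these two bounds gives $\|H\|_s\le3t^{1-s/\beta}$.

With the same choice of $H_\alpha$ as above, we conclude that the annulus contains a query with $\alpha_i<3t^{1-s/\beta}/\eta$. Each query lies in $O(1)$ of these annuli as $k$ varies. So the corresponding terms of $\Lambda$ sum to $O(\sigma)$.

Finally, the terms with $\varepsilon_k>\eta/4$ sum to $O(1)$, and the term $k=m$ is at most a constant times the preceding one. ∎

## Appendix C. Useful lemmas

Both lemmas are standard.

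**Lemma C.1.** *Let $B\subset\mathcal X$ be a cube of side $r$, and let $0<\tau\le\beta$. Then $\sup_B|g-I_Bg|\lesssim r^\tau\|g\|_\tau$. Moreover, the Lipschitz constant on $B$ of $g-I_Bg$ (if $\tau\ge1$), and that of $I_Bg$ (if $\tau\le1$), is $\lesssim r^{\tau-1}\|g\|_\tau$.*

*Proof.* Subtract from $g$ its Taylor polynomial of degree $\lceil\tau\rceil-1$ at a point of $B$. This polynomial is reproduced by $I_B$, and it is constant if $\tau\le1$. The remainder $h$ satisfies $\sup_B|h|\lesssim r^\tau\|g\|_\tau$, and $\mathrm{Lip}_B(h)\lesssim r^{\tau-1}\|g\|_\tau$ if $\tau\ge1$. By scaling, $\sup_B|I_Bh|+r\,\mathrm{Lip}_B(I_Bh)\lesssim\sup_B|h|$. ∎

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(z)=1$ for $|z|\le1/2$ and $\phi(z)=0$ for $|z|\ge1$.

**Lemma C.2.** *There is a constant $C_1\ge1$ such that, for $\tau\in\{s,\beta\}$, every finite sum $H=\sum_rw_r\phi((\cdot-x)/r)$ over distinct dyadic lengths, with $|w_r|\le r^\tau$, satisfies $\|H\|_\tau\le C_1$.*

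*Proof.* Let $n=\lceil\tau\rceil-1$. Derivatives of order $j\le n$ are $\lesssim\sum_rr^{\tau-j}\lesssim1$. If $\tau$ is an integer, the derivatives of order $\tau$ of the terms are bounded and vanish outside the disjoint annuli $\{r/2<|\cdot-x|<r\}$. Otherwise, a derivative of order $n$ varies over a distance $\delta$ by $\lesssim\sum_rr^{\tau-n}\min(1,\delta/r)\lesssim\delta^{\tau-n}$. ∎
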